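# On Clusterings: Halve, Round and Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kannan, Vempala and Vetta showed that recursively cutting a graph along approximately minimum conductance cuts approximates its best $(\alpha,\epsilon)$-clustering in both parameters. We give a short, self-contained proof of their theorem, which establishes one inequality for every cut and then adds these up. The proof has no case analysis and does not modify the algorithm. It also improves the constants and replaces $\log(n/\epsilon)$ by $\log n$ in both parameters.

## 1 Introduction

A natural way to cluster a set of items is to split it where it is weakly connected and then treat each part in the same way. It is easy to see that the final parts are well connected, since otherwise they would have been split again. It is harder to see that the procedure does not separate too many similar items. An early cut may pass through clusters that should have been kept whole, and the fragments it leaves may be poorly connected and invite further cuts.

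Kannan, Vempala and Vetta [5] proved that this damage is limited. They judge a clustering by the least conductance $\alpha$ of its clusters and by the fraction $\epsilon$ of the edge weight that runs between clusters (see section 2). Suppose that an $n$-vertex graph has an $(\alpha,\epsilon)$-clustering, and that the cutting subroutine achieves conductance at most $Kx^\nu$ whenever the optimum is $x$. Their main theorem [5, Theorem 1] says that the recursive algorithm attains the pair of parameters

$$\left(\left(\frac{\alpha}{6K\log\frac n\epsilon}\right)^{1/\nu},\ (12K+2)\,\epsilon^\nu\log\frac n\epsilon\right).\tag{1}$$

In section 3 we give a simpler proof of this theorem, for the same algorithm, the same stopping threshold and all $K$ and $\nu$ (theorem 1). With a slightly larger threshold, the same proof gives the better pair

$$\left(\left(\frac{\alpha}{4K\log n}\right)^{1/\nu},\ 4K\epsilon^\nu\log n\right).$$

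The only outside fact it uses is Hölder's inequality. The guarantees of [5] for flow-based cuts and for spectral cuts improve accordingly (corollaries 2 and 4).

The measure of [5] underlies the large literature on expander decompositions. A well-known charging argument shows that if only cuts of conductance below $\tau$ are made, then an $O(\tau\log n)$ fraction of the weight is lost [10, Observation 1.1]. Efficient algorithms with bounds of this kind appear in [2, 10]. Such bounds do not imply (1), because they do not tend to zero with $\epsilon$. Another line of work finds well-connected, well-separated clusters under assumptions on the eigenvalues or the $k$-way expansion [9, 12]. For (1) itself, the only earlier proof we know is that of [5]; see also the monograph [4].

### 1.1 Comparing Cuts with a Clustering

The proof in [5] fixes a good reference clustering. It first alters the algorithm so that pieces of very small volume are broken into singletons. It then sorts the cuts into two groups, according to their conductance inside the reference clusters. A cut in the first group is compared with a "cluster-avoiding" cut, obtained by moving what remains of each cluster in the current piece to its heavier side. The second group is bounded in terms of the first, by way of the final fragments of each reference cluster. Three separate counting arguments are needed.

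We keep several ideas from that proof: comparison with a cut that avoids the clusters, charging to the smaller side, Hölder's inequality, and bounding part of a cost by a fraction of the same cost. The main change is that we take the majority in the *whole* reference cluster, including the part that has already been cut away. Whole clusters have conductance at least $\alpha$, while their fragments need not. So the error in rounding one side of a cut is bounded at once by the boundary of that side in the original graph, and this boundary consists of edges that the algorithm has cut. This applies to every cut, which removes the two groups and the study of fragments. We also choose the smaller side by its number of vertices, which removes the need to alter the algorithm. A single counting argument remains.

Rounding a set by majority against a partition into expanders is itself a familiar device in work on minimum cuts. See Li [8, section 3.1], and the related ideas of Kawarabayashi and Thorup [6] and of Goranci, Räcke, Saranurak and Tan [3]. Our contribution is the observation that it reduces the theorem of [5] to a direct summation.

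## 2 How is a Clustering Measured?

We use the definitions of [5]. The graph $G$ has a vertex set $V$ of size $n\ge2$ and symmetric weights $a_{uv}\ge0$. For $X,Y\subseteq V$ write

$$w(X,Y)=\sum_{u\in X,\,v\in Y}a_{uv},\qquad a(X)=w(X,V),\qquad \partial X=w(X,V\setminus X).$$

We call $a(X)$ the *volume* of $X$. The total edge weight is $a(V)/2$. Isolated vertices can be set aside as singleton clusters, so we assume that every vertex has positive volume. Logarithms are to base 2.

A *cut* of a set $U\subseteq V$ is a partition $(S,T)$ of $U$ into two nonempty parts. Its *conductance* is

$$\frac{w(S,T)}{\min(a(S),a(T))}.$$

For $|U|\ge 2$, let $\phi(U)$ be the least conductance of a cut of $U$. Both $a(\cdot)$ and $\partial$ always refer to the whole graph $G$.

**Definition 1.** *An $(\alpha,\epsilon)$-clustering is a partition of $V$ into sets $C_1,\dots,C_l$ such that:*

1. *No $C_i$ has a cut of conductance less than $\alpha$.*
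2. *The edges joining different sets $C_i$ weigh at most $\epsilon\,a(V)/2$ in total.*

A singleton has no cuts, so it always meets the first condition. (In [5] it is given conductance 1, the largest value a cut can have.)

## 3 Approximation Guarantees

Fix $K>0$ and $0<\nu\le1$, where $K$ may depend on $n$. Let $\mathcal A$ be any subroutine that, given a set $U$ with $|U|\ge2$, returns a cut of $U$ of conductance at most $K\phi(U)^\nu$. Here is the algorithm of [5], with its stopping threshold $\tau$ made explicit.

```
Approximate-Cluster Algorithm (threshold τ; initially U = V)
If U is a singleton, output it.
Otherwise let (S,T) be the cut of U returned by the subroutine.
If its conductance is less than τ, recurse on S and on T; if not, output U.
```

**Theorem 1.** *Suppose that $G$ has an $(\alpha,\epsilon)$-clustering and that $0<\tau\le\frac{\alpha}{4\log n}$. Then the output of the algorithm is a*

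$$\left(\left(\frac\tau K\right)^{1/\nu},\ 4K\epsilon^\nu\log n\right)\text{-clustering.}$$

For $0<\epsilon\le1$, the threshold $\tau=\alpha/(6\log\frac n\epsilon)$ used in [5] is admissible, and the theorem then gives (1). Since $4\log_2 n\le 6\ln n$, this remains true if the logarithms in (1) and in that threshold are read as natural ones.

**Proof.** An output set $U$ with $|U|\ge2$ satisfies $\tau\le K\phi(U)^\nu$, which gives the first parameter.

Let $(S_1,T_1),(S_2,T_2),\dots$ be the cuts made by the algorithm, in order, with the sides named so that $|S_j|\le|T_j|$. We must bound $W=\sum_j w(S_j,T_j)$, the weight of the edges between different output sets. Fix an $(\alpha,\epsilon)$-clustering $C_1,\dots,C_l$, and round each $S_j$ to a union of its clusters:

$$R_j=\bigcup\left\{C_i:\ a(C_i\cap S_j)>\tfrac12a(C_i)\right\}.$$

**Claim 1.** *Each vertex lies in $S_j$ for at most $\log n$ indices $j$, and in $R_j$ for at most $\log n$ indices $j$.*

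If $j<k$ and $S_j$ meets $S_k$, then $S_k\cup T_k\subseteq S_j$, so $|S_k|\le|S_j|/2$. Since $1\le|S_j|\le n/2$ for all $j$, a pairwise intersecting family of sets $S_j$ has at most $\log n$ members. The sets $S_j$ with $v\in S_j$ form such a family. So do the sets $S_j$ with $v\in R_j$, because each holds more than half the volume of the cluster containing $v$. This proves the claim.

An edge leaving $S_j$ joins two different output sets, and an edge leaving $R_j$ joins two different clusters $C_i$. Applying Claim 1 to each vertex, and to both ends of each such edge, gives

$$\sum_j a(S_j)\le a(V)\log n,\qquad \sum_j\partial S_j\le2W\log n,\qquad \sum_j\partial R_j\le\epsilon\,a(V)\log n.\tag{2}$$

**Claim 2.** *For every $j$,*

$$w(S_j,T_j)\ \le\ \frac\tau\alpha\,\partial S_j+K\,(\partial R_j)^\nu\,a(S_j)^{1-\nu}.$$

Drop the index $j$ and put $U=S\cup T$. Let $d$ be the volume of the symmetric difference of $S$ and $R$. By the definition of $R$ and the conductance of the $C_i$,

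$$d=\sum_i\min\big(a(C_i\cap S),\,a(C_i\setminus S)\big)\le\frac1\alpha\sum_i w(C_i\cap S,\,C_i\setminus S)\le\frac{\partial S}{\alpha}.\tag{3}$$

Let $m=\min(a(S),a(T))$ and $z=\max(m-d,0)$. We have $a(U\cap R)\ge a(S)-d$ and $a(U\setminus R)\ge a(T)-d$, so both of these volumes are at least $z$. Hence

$$\phi(U)\,z\le w(U\cap R,\,U\setminus R)\le\partial R.\tag{4}$$

(If one of the two sets is empty, then $z=0$ and (4) is trivial.) The conductance $c$ of the cut $(S,T)$ is at most $\tau$, and it is also at most $K\phi(U)^\nu$. Since $m\le d+z$,

$$w(S,T)=cm\le cd+cz\le\tau d+K\big(\phi(U)z\big)^\nu z^{1-\nu}.$$

The claim now follows from (3), (4) and $z\le a(S)$.

Finally, sum Claim 2 over $j$. Hölder's inequality, in the form $\sum_j x_j^\nu y_j^{1-\nu}\le(\sum_jx_j)^\nu(\sum_jy_j)^{1-\nu}$ for $x_j,y_j\ge0$, together with (2) gives

$$W\le\frac{2\tau\log n}{\alpha}\,W+K\epsilon^\nu a(V)\log n\le\frac W2+K\epsilon^\nu a(V)\log n.$$

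Thus $W\le(4K\epsilon^\nu\log n)\cdot a(V)/2$, as required. $\square$

Leighton and Rao [7] find in polynomial time a cut whose conductance is within a factor $O(\log n)$ of the minimum. Taking $\nu=1$, $K=O(\log n)$ and $\tau=\alpha/(4\log n)$ gives the following.

**Corollary 2.** *On a graph with an $(\alpha,\epsilon)$-clustering, the algorithm with Leighton–Rao cuts and threshold $\alpha/(4\log n)$ outputs an*

$$\left(\Omega\!\left(\frac{\alpha}{\log^2n}\right),\ O(\epsilon\log^2n)\right)\text{-clustering.}\quad\square$$

With the $O(\sqrt{\log n})$-approximation of Arora, Rao and Vazirani [1], both factors $\log^2n$ become $\log^{3/2}n$.

## 4 Guarantees for Spectral Cuts

The recursive spectral algorithm of [5] uses the following subroutine. Given $U$, define a matrix $B$ indexed by $U$ by setting $b_{uv}=a_{uv}/a(\{u\})$ for $u\ne v$ and choosing the diagonal so that each row sums to 1. Sort $U$ by the entries of a second eigenvector of $B$. Among the cuts that separate a prefix of this order from the rest, return one of least conductance.

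The quality of this cut is governed by the discrete Cheeger inequality. We quote it in the form that comes from Sinclair and Jerrum [11]. It serves only to identify $K$ and $\nu$, and played no part in the proof of Theorem 1.

**Theorem 3.** *Let $B$ be a stochastic matrix indexed by $U$, where $|U|\ge2$, and let $\pi$ be a positive probability vector with $\pi_ub_{uv}=\pi_vb_{vu}$ for all $u,v$. Let $\lambda_2$ be the second largest eigenvalue of $B$, and let $y$ be a corresponding right eigenvector with $\sum_u\pi_uy_u=0$. Give a cut $(S,T)$ the value*

$$\frac{\sum_{u\in S,\,v\in T}\pi_ub_{uv}}{\min(\pi(S),\pi(T))}.$$

*If $\phi$ is the least value of any cut, and $\hat\phi$ is the least value of a prefix cut in the order given by $y$, then*

$$\tfrac12\hat\phi^{\,2}\le1-\lambda_2\le2\phi.$$

For our matrix we may take $\pi_u=a(\{u\})/a(U)$, and the value of a cut is then its conductance. So the spectral subroutine has $K=2$ and $\nu=1/2$. (The value $K=\sqrt2$ in [5] comes from omitting the factor 2 on the right. A single edge, with $\phi=1$ and $\lambda_2=-1$, shows that this factor is needed.)

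**Corollary 4.** *On a graph with an $(\alpha,\epsilon)$-clustering, the algorithm with spectral cuts and threshold $\alpha/(4\log n)$ outputs an*

$$\left(\frac{\alpha^2}{64\log^2n},\ 8\sqrt\epsilon\,\log n\right)\text{-clustering.}\quad\square$$

Both parameters improve on the pair $\big(\alpha^2/(72\log^2\frac n\epsilon),\ 20\sqrt\epsilon\log\frac n\epsilon\big)$ stated in [5, Corollary 4].

## 5 Conclusion

Claim 2 divides the cost of any cut into two terms:

- The cost of rounding the cut to whole clusters. These terms add up to at most half of the algorithm's own cost.
- The cost of approximating the rounded cut. These terms are controlled by the weight between the reference clusters.

The admissible thresholds in Theorem 1 do not depend on $\epsilon$. A single run with $\tau=\alpha/(4\log n)$ therefore competes with the cheapest clustering of conductance $\alpha$, without knowing its cost.
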